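# Improving a Search Strategy to a Local Optimum Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A speed-up learner can improve a problem solver by re-ordering the retrievals it attempts. As the best order is hard to find, Greiner and Jurišica's PALO algorithm settles for one that is no worse than the initial order and is an $\epsilon$-local optimum. When the query distribution is known, this takes time polynomial in the input size and $1/\epsilon$. This paper shows that no algorithm can replace $1/\epsilon$ by $\log(1/\epsilon)$, unless every problem in the local search class PLS is solvable in polynomial time. We consider explicitly listed distributions, with weights in binary and correlated retrievals. For a single list of unit-cost retrievals, each of PALO's two guarantees is easy to meet alone, even with $\epsilon=0$. We prove that meeting both is PLS-complete, even if at most seven retrievals succeed on any query. In a two-level tree, with at most eight successes per query, finding any locally optimal depth-first strategy is PLS-complete. The proofs show how improving exchanges of adjacent retrievals can run an arbitrary program whose progress is checked by the cost function.

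## 1 Introduction

A problem solver that stops at its first answer is sensitive to the order in which it tries its alternatives. Greiner and Jurišica [GJ92] identify two obstacles to learning a good order: the distribution of queries is unknown, and the best order can be intractable to find even when it is known. Their PALO algorithm meets the first by sampling and the second by hill-climbing. With high probability it returns a strategy that is

1. at least as good as the initial strategy, and
2. within $\epsilon$ of being locally optimal.

How much of the second obstacle is removed by asking for a *local* optimum, and how much by the tolerance $\epsilon$? To separate this question from the cost of sampling, we give the learner the distribution. We also let it compute its answer in any way it likes, with or without climbing.

One might expect the tolerance to be unnecessary here, at least for a plain list of retrievals. A re-ordering transformation then exchanges two adjacent entries, so climbing resembles bubble sort. The initial list satisfies the first guarantee, and a greedy list satisfies the second with $\epsilon=0$. We show that satisfying both at once is nevertheless as hard as any polynomial local search problem. The hard distributions have correlated retrievals and exponentially fine probabilities, so the result concerns exact local optima and exponentially small $\epsilon$.

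In more detail: the effect of an exchange depends only on the *set* of retrievals before it. We therefore store the state of a computation in the set that precedes a marker. Changing one bit requires a retrieval to travel to the marker, and each exchange on the way must lower the cost. We arrange this for networks driven by a clock that eventually runs down. An algorithm could try to skip the computation by writing down a list whose clock has already expired. We prevent this by making every list cost more than the initial one unless its stored data justify its clock reading.

Section 2 defines the model. Section 3 states the theorems and shows how a list can simulate a network. Section 4 builds the network we need and completes the proofs. The conclusion discusses related research.

## 2 Framework

We use the reduction graphs of [GJ92], with unit cost for every arc. A *flat graph* is a root with a set $U$ of $n$ retrieval arcs. A query is identified with the nonempty set $Q$ of retrievals that succeed on it. A *distribution* is a list of queries with positive integer weights $\mu(Q)$, written in binary; the probability of $Q$ is $\mu(Q)/Z$, where $Z=\sum_Q\mu(Q)$. Its *width* is the largest size of a listed query.

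A strategy $\Theta$ for a flat graph is an ordering of $U$. Write $S_i$ for the set of its first $i$ members, and call these sets its *prefixes*. As the solver stops at the first success, the expected cost is

$$C[\Theta]=\frac1Z\sum_{i=0}^{n-1}\ \sum_{Q:\,Q\cap S_i=\emptyset}\mu(Q). \tag{1}$$

We also use *two-level trees*, in which the root has one retrieval arc and one rule arc, and the rule arc leads to a flat graph. Strategies are depth-first.

A re-ordering transformation exchanges two sibling arcs that are consecutive in the strategy, together with their descendants [GJ92, Equations 5 and 6]. In a flat graph it exchanges two adjacent retrievals. A *climb* is a transformation that strictly lowers $C$. A strategy is an *$\epsilon$-local optimum* if no transformation lowers $C$ by more than $\epsilon$, and a *local optimum* if this holds with $\epsilon=0$.

**Two easy tasks:** In a flat graph, costs lie in $[1,n]$. Repeatedly taking a climb that gains more than $\epsilon$ thus meets both of PALO's guarantees within $n/\epsilon$ climbs.

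An exact local optimum is also easy to find. By Equation 1, moving $b$ ahead of its predecessor $a$ helps only if $b$ answers a greater weight of the still unanswered queries than $a$ does. So the greedy list, which always appends a retrieval answering the greatest such weight, is a local optimum. It may, however, be worse than the initial strategy.

**The class PLS:** A problem in PLS [JPY88] has solutions of polynomial length. It has polynomial-time procedures that test feasibility, produce a feasible solution $y_0$, and compute an integer cost $f(y)$. A further polynomial-time procedure computes $I(y)$, which is a cheaper feasible neighbor of $y$ if there is one, and $y$ itself otherwise. The task is to find a feasible $y$ with $I(y)=y$. A problem in PLS is *PLS-complete* if every such task reduces to it by polynomial-time maps of instances and of answers.

## 3 The Lower Bounds

This section first states our results, then develops the simulation on which they rest.

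**Theorem 1** *The following problem is PLS-complete. Given a flat graph, a distribution of width at most 7 and a strategy $\Theta_0$, find a local optimum $\Theta$ with $C[\Theta]\le C[\Theta_0]$.*

**Theorem 2** *The following problem is PLS-complete. Given a two-level tree and a distribution of width at most 8, find a locally optimal depth-first strategy.*

All costs are multiples of $1/Z$, so an $\epsilon$-local optimum is a local optimum when $\epsilon=1/(2Z)$. An algorithm that met PALO's guarantees on these graphs in time polynomial in the input size and $\log(1/\epsilon)$ would therefore solve all of PLS in polynomial time. The hardness persists if further transformations are allowed, since that can only remove local optima.

The same simulation gives an unconditional bound for algorithms that climb.

**Theorem 3** *Consider flat graphs and distributions of width at most 2.*

1. *For every $m\ge1$ there is an instance with $n=12m+4$ retrievals and $O(n)$-bit weights, and a strategy from which every sequence of climbs ending at a local optimum has length at least $3^m$.*
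2. *Given an instance, a strategy and two retrievals, it is PSPACE-complete to decide whether some local optimum reachable by climbs puts the first retrieval before the second. Hardness holds even when all reachable local optima agree on their order.*

At width 1, climbing just sorts by probability and takes at most $\binom n2$ steps.

**Costs from polynomials:** Identify a set $S\subseteq U$ with its indicator vector $(x_a)_{a\in U}$, and write $S+a$ and $S-a$ for adding and removing $a$. For a function $h$ on sets, define

$$V_h(\Theta)=\sum_{i=0}^{n-1}h(S_i).$$

**Lemma 1** *Fix $r$. Given an integer polynomial $h$ of degree at most $r$, one can compute in polynomial time a distribution of width at most $r$ for which $Z\,C[\Theta]+V_h(\Theta)$ does not depend on $\Theta$.*

*Proof.* On 0/1 vectors we can expand $h$, with integer coefficients, as

$$-h=\alpha_\emptyset+\sum_{1\le|Q|\le r}\alpha_Q\prod_{a\in Q}(1-x_a).$$

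Let $H=1+\max_Q|\alpha_Q|$, and give every $Q$ with $1\le|Q|\le r$ the weight $H+\alpha_Q$. The total weight of the queries disjoint from $S$ is then $-h(S)$ plus a function of $|S|$. Now apply Equation 1. □

We may therefore think of maximizing $V_h$. Suppose $b$ immediately follows $a$, and $S$ is the set before $a$. Exchanging them replaces the prefix $S+a$ by $S+b$ and changes no other prefix. It is thus a climb exactly when $h(S+b)>h(S+a)$. An order with no such exchange is *locally optimal for $h$*.

**Networks:** A *network* has $N$ cells and a state $o\in\{0,1\}^N$. Cell $i$ has two integer affine forms:

- a *drive* $d_i(o)$, which depends only on $o_1,\dots,o_{i-1}$;
- a *sense* $s_i(o)$, which does not depend on $o_i$ and is always odd.

In each form, the absolute values of the coefficients, including the constant, sum to at most 20. Cell $i$ is *enabled* if

$$(o_i=0,\ d_i=1,\ s_i>0)\qquad\text{or}\qquad(o_i=1,\ d_i=-1,\ s_i<0).$$

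A set $\mathcal L$ of states is *sequential* if, in each of its states, every drive lies in $\{-1,0,1\}$, at most one cell is enabled, and flipping an enabled cell gives another state of $\mathcal L$. Fix a network and a sequential set for the rest of this section.

**Tokens:** Represent cell $i$ by three retrievals $w_i,u_i,o_i$, called *tokens*. We use the same symbols for their indicator variables, so a set of tokens determines a network state. Let $B_i=N\cdot2000^{\,N+1-i}$ and define the quadratic polynomial

$$\Phi=\sum_{i=1}^N\Big[B_i\big(w_i+2u_i+o_i-2w_iu_i-2u_io_i\big)+\big(B_iw_i-(2B_i-1)u_i\big)\,d_i(o)+2w_i\,s_i(o)\Big].$$

Retrievals that do not occur in $\Phi$ are *markers*.

Let $J_{ab}$ be the coefficient of $x_ax_b$ in $\Phi$. Within a cell these coefficients are nonpositive. Every other quadratic term is a *cross term* $w_jo_k$ or $u_jo_k$ with $j\ne k$. A drive $d_j$ involves $o_k$ only when $j>k$. Hence the absolute coefficients of all cross terms with $k\ge i$ sum to at most

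$$60\sum_{j>i}B_j+40N<B_i/10. \tag{2}$$

The *priority* of $a$ at $S$ is $m_a(S)=\Phi(S+a)-\Phi(S-a)$. Markers have priority 0. For tokens,

$$\begin{aligned}
m_{w_i}&=B_i(1-2u_i+d_i)+2s_i,\\
m_{u_i}&=2B_i(1-w_i-o_i-d_i)+d_i,\\
m_{o_i}&=B_i(1-2u_i)+\eta_i,
\end{aligned} \tag{3}$$

where $|\eta_i|<B_i/10$ at every set, by Equation 2.

A set $X$ of tokens is *legal* if its network state is in $\mathcal L$ and, for every $i$,

- the values $w_i,u_i,o_i$ are not all equal, and
- $w_i\ne o_i$ only if cell $i$ is enabled.

A cell with $w_i=o_i\ne u_i$ is *at rest*. A token is *unhappy* at $X$ if it lies outside $X$ with positive priority, or inside $X$ with negative priority.

**Lemma 2** *At a legal set, every token has nonzero priority and at most one token is unhappy. Changing the membership of an unhappy token gives a legal set. This either leaves the network state unchanged or flips the enabled cell.*

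*Proof.* Consider one cell, drop its index, and suppose $o=0$. There are three legal patterns. The last two require the cell to be enabled, so that $d=1$ and $s>0$. Equation 3 gives:

| $(w,u,o)$ | $m_w$ | $m_u$ | $m_o$ | unhappy token |
|---|---|---|---|---|
| $(0,1,0)$ | $B(d-1)+2s$ | $2B(1-d)+d>0$ | $<0$ | $w$ if enabled, otherwise none |
| $(1,1,0)$ | $2s>0$ | $1-2B<0$ | $<0$ | $u$ |
| $(1,0,0)$ | $2B+2s>0$ | $1-2B<0$ | $>0$ | $o$ |

In the first row, $m_w$ is nonzero because $s$ is odd and $|2s|<B$. Changing the unhappy token leads to the next row. From the last row it leads to $(1,0,1)$, which is at rest.

The case $o=1$ is symmetric: complementing $w,u,o$ and negating $d,s$ negates $m_w$, $m_u$ and the first term of $m_o$. Finally, at most one cell is enabled, and all the others are at rest. □

Now order the tokens together with one marker $z$, and let $X$ be the set before $z$. A climb involving $z$ changes the membership of an unhappy token, so $X$ follows the network. The next lemma shows that the list cannot jam before the network has finished.

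**Lemma 3** *Suppose an order of the tokens and $z$ is locally optimal for $\Phi$, and the set $X$ before $z$ is legal. Then no cell is enabled at $X$.*

*Proof.* Let $p(a)$ be the priority of $a$ at the set preceding $a$; in particular $p(z)=0$. If $b$ immediately follows $a$, local optimality gives

$$p(b)\le p(a)+J_{ab}. \tag{4}$$

Call a token *tied* if the first term of its formula in Equation 3 vanishes at the set preceding it, and *heavy* otherwise. Every $o_i$ is heavy. A tied token has $|p|\le40$. A heavy token of cell $i$ has $0.9B_i\le|p|\le50B_i$.

Let $W_i$ consist of $z$, all tied tokens, and all tokens of cells $i,\dots,N$. We show by induction that each $W_i$ is an interval of the order. The set $W_1$ is the whole order.

Suppose $W_i$ is an interval. It contains no $o_k$ with $k<i$. Summing Equation 4 along it and using Equation 2 gives

$$p(b)\le p(a)+B_i/10\qquad\text{whenever } a \text{ precedes } b \text{ in } W_i. \tag{5}$$

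Every member of $W_{i+1}$ has $|p|\le B_i/40$. So a heavy token of cell $i$ precedes all of $W_{i+1}$ if its $p$ is positive, and follows all of $W_{i+1}$ if its $p$ is negative. These tokens make up $W_i\setminus W_{i+1}$, so $W_{i+1}$ is an interval.

This has three consequences.

- A heavy token belongs to $X$ exactly when its $p$ is positive.
- The drive $d_i$ has the same value before $w_i$, before $u_i$ and at $X$, since every $o_k$ with $k<i$ lies outside $W_i$.
- The interval $W_{N+1}$, which consists of $z$ and the tied tokens, contains no $o_k$. Hence every sense has its value at $X$ throughout this interval. Also $p$ is nonincreasing along it, by Equation 4.

Fix a cell, drop its index, and let $d\in\{-1,0,1\}$ and $s$ be its drive and sense at $X$. There are four cases.

*The order is $w,u,o$.* Here $|p(o)+B|<B/10$, so $o\notin X$. Also $p(u)=-(2B-1)d$, and $p(w)$ is within 40 of $B(1+d)$. If $d=1$, the pair $u,o$ violates Equation 5. If $d=-1$, the pair $w,u$ does. If $d=0$, then $w\in X$ and $o\notin X$ although the cell is not enabled, contrary to legality. So this order is impossible.

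*The order is $o,u,w$.* Here $|p(o)-B|<B/10$, so $o\in X$. Again $p(u)=-(2B-1)d$, and $p(w)$ is within 40 of $B(d-1)$. If $d=-1$, the pair $o,u$ violates Equation 5. If $d=1$, the pair $u,w$ does. If $d=0$, then $w\notin X$ and $o\in X$, contrary to legality. This order is also impossible.

*The token $u$ comes first.* Then $o\notin X$, so the cell can be enabled only if $d=1$. In that case $u$ and $w$ are tied, and $2s=p(w)\le p(u)=1$. As $s$ is odd, $s<0$, and the cell is not enabled.

*The token $u$ comes last.* Then $o\in X$, so the cell can be enabled only if $d=-1$. In that case $w$ and $u$ are tied, and $-1=p(u)\le p(w)=2s$. So $s>0$, and the cell is not enabled. □

**Enforcing legality:** An algorithm that does not climb need not produce a legal set. A second marker lets PALO's first guarantee force it to do so.

**Lemma 4** *Suppose we are given a legal set, and an integer polynomial $P$ of degree at most 6 that is nonnegative on all sets of tokens and zero exactly on the legal ones. Then we can construct in polynomial time a flat instance of width at most 7, on the tokens and two markers $z,z'$, and a strategy $\Theta_0$, with the following property. In every local optimum $\Theta$ with $C[\Theta]\le C[\Theta_0]$, the set before $z$ is legal and has no enabled cell.*

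*Proof.* Let $\|\cdot\|$ denote the sum of the absolute coefficients of a polynomial, and let $n=3N+2$. Define

$$P'=(x_z-x_{z'})\,P+(\|P\|+1)(1-x_z)\,x_{z'},\qquad h=\Phi-(2n\|\Phi\|+1)\,P'.$$

The polynomial $P'$ is nonnegative. Call a set *clean* if $P'$ vanishes on it. A set is clean exactly when it contains neither marker, contains both, or has the form $X+z$ with $X$ legal.

Apply Lemma 1 to $h$, which has degree at most 7. Let $\Theta_0$ list the given legal set, then $z$, then $z'$, then the other tokens. All its prefixes are clean, so $V_h(\Theta_0)\ge-n\|\Phi\|$. An order with an unclean prefix has $V_h\le-n\|\Phi\|-1$. Hence every prefix of $\Theta$ is clean, and in particular $z$ precedes $z'$. Any exchange in $\Theta$ that creates a clean prefix changes $V_h$ and $V_\Phi$ by the same amount.

We first show that the markers are adjacent. Suppose $a_1,\dots,a_k$ lie between them, with $k\ge1$. Let $X_0$ be the set before $z$, and let $X_j=X_{j-1}+a_j$. All these sets are legal. By Lemma 2, the numbers

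$$\gamma_j=m_{a_j}(X_{j-1})=m_{a_j}(X_j)$$

are nonzero. Exchanging $z$ with $a_1$ creates a prefix with neither marker and is not a climb, so $\gamma_1<0$. Exchanging $a_k$ with $z'$ creates a prefix with both markers and is not a climb, so $\gamma_k>0$. Thus $\gamma_j<0<\gamma_{j+1}$ for some $j$. Both $a_j$ and $a_{j+1}$ are then unhappy at $X_j$, contradicting Lemma 2.

Now delete $z'$, and write $X$ for the set before $z$. We claim that the remaining order is locally optimal for $\Phi$.

- An improving exchange of two tokens would also improve $\Theta$, since the prefix it creates there has neither marker or both.
- If exchanging $z$ with its predecessor $a$ improves $V_\Phi$, then $a$ is unhappy, so $X-a$ is legal. The same exchange in $\Theta$ creates the clean prefix $X-a+z$ and is a climb.
- If exchanging $z$ with its successor $a$ improves $V_\Phi$, then likewise $X+a$ is legal. Exchanging $z'$ with $a$ in $\Theta$ creates the clean prefix $X+a+z$ and is a climb.

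Each case contradicts the local optimality of $\Theta$. Lemma 3 completes the proof. □

## 4 Instantiation: Running a Local Search

Subsection 4.1 builds a network that runs a program $3^m$ times. Subsection 4.2 chooses the program, and a sequential set described by a low-degree polynomial, to prove Theorem 1. Subsections 4.3 and 4.4 prove the other two theorems.

### 4.1 Clocked Programs

A *program* has one-bit registers $b_1,\dots,b_L$ and executes, for $t=1,\dots,L$ in order,

$$b_t\leftarrow\mathrm{NAND}(b_{\alpha(t)},b_{\beta(t)}),\qquad\text{where }\alpha(t),\beta(t)\ne t.$$

Write $\nu_t$ for the current value of the right-hand side. The odd form $g_t=3-2b_{\alpha(t)}-2b_{\beta(t)}$ is positive exactly when $\nu_t=1$.

The cells of the network are, in order, control levels $m,m-1,\dots,0$, followed by the registers. Each level above 0 calls the next one three times and waits for it to finish each time. This clock is adapted from Michel and Scott's Max-Cut construction [MS24].

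Level $k\ge1$ has cells $v_{k,1},\dots,v_{k,4}$. Level 0 has cells $v_{0,1},\dots,v_{0,2L+1}$, also written $e_1,\dots,e_{2L+1}$. Let $\lambda_k$ be the last cell of level $k$. Define the *requests*

$$\rho_m=1,\qquad\rho_{k-1}=v_{k,1}-v_{k,2}+v_{k,3}.$$

The drives and senses are as follows. They satisfy the restrictions of Section 3.

| cell | drive | sense |
|---|---|---|
| $v_{k,1}$, $k\ge0$ | $2\rho_k-1$ | $2\rho_k-1$ |
| $v_{k,2}$, $k\ge1$ | $2v_{k,1}-1$ | $2\lambda_{k-1}-1$ |
| $v_{k,3}$, $k\ge1$ | $2v_{k,2}-1$ | $1-2\lambda_{k-1}$ |
| $v_{k,4}$, $k\ge1$ | $2v_{k,3}-1$ | $2\lambda_{k-1}-1$ |
| $e_{2t}$ | $2e_{2t-1}-1$ | $4(b_t+e_{2t-1}-1)-g_t$ |
| $e_{2t+1}$ | $2e_{2t}-1$ | $g_t-4(b_t-e_{2t})$ |
| $b_t$ | $e_{2t-1}-2e_{2t}+e_{2t+1}$ | $g_t$ |

A state is *well formed* if it satisfies:

**(W1)** For consecutive cells of any level $k$, if $v_{k,j+1}=\rho_k$ then $v_{k,j}=\rho_k$.

**(W2)** For $k\ge1$, if $v_{k,1}=v_{k,4}$ then $\lambda_{k-1}=v_{k,1}$.

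The number of runs still to be completed will be given by the quadratic polynomial

$$R=(\lambda_0-\rho_0)^2+\sum_{k=1}^m3^{k-1}\sum_{j=1}^3(v_{k,j}-\rho_k)^2. \tag{6}$$

A state whose control cells are all 0 is well formed and has $R=3^m$. Call it a *starting state*.

**Lemma 5** *The well-formed states are a sequential set. Flipping the enabled cell lowers $R$ by one if that cell is $\lambda_0$, and otherwise leaves $R$ unchanged. If no cell is enabled in a well-formed state, then $R=0$ and all the $e_j$ are equal. From a starting state, the network executes the program exactly $3^m$ times.*

*Proof.* Say that level $k$ is at *stage $j$* if its first $j$ cells equal $\rho_k$ and the others equal $1-\rho_k$. It is *idle* if all its cells equal $\rho_k$, and *busy* otherwise. If $\rho_k\in\{0,1\}$, then (W1) puts level $k$ at some stage. For $k\ge1$, stages $0,1,2,3,4$ give

$$\rho_{k-1}=1-\rho_k,\quad\rho_k,\quad1-\rho_k,\quad\rho_k,\quad\rho_k$$

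respectively. By downward induction, every request is 0 or 1 and every level is at some stage.

Condition (W2) says that level $k-1$ is idle whenever level $k$ is at stage 0 or 4. The busy levels, if any, are therefore $m,m-1,\dots,k^*$ for some $k^*$. An idle level has no enabled cell. In a busy level at stage $j$, only cell $j+1$ has the drive needed to be enabled, and it is enabled exactly when its sense has the sign of $2\rho_k-1$.

*Levels above 0.* At stage 0 that cell is enabled, and level $k-1$ is idle. At stages 1, 2 and 3, the table shows that it is enabled exactly when $\lambda_{k-1}=\rho_{k-1}$, that is, when level $k-1$ is idle. So a level $k\ge1$ has an enabled cell exactly when $k=k^*$.

*Level 0 and the registers.* The drive of $b_t$ is zero except at stages $2t-1$ and $2t$ of level 0. At these stages it is $2q-1$, where $q=\rho_0$ and $q=1-\rho_0$ respectively. Then $b_t$ is enabled exactly when $b_t\ne q=\nu_t$.

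Consider $F=4(b_t+q-1)-g_t$, and recall that $g_t\in\{-1,1,3\}$.

- If $q=1$, then $F>0$ unless $b_t=0$ and $\nu_t=1$.
- If $q=0$, then $F<0$ unless $b_t=1$ and $\nu_t=0$.

In the exceptional cases $F$ has the opposite sign. So $F$ has the sign of $2q-1$ exactly when $b_t$ is not enabled. The sense of the next cell of level 0 is $F$ at stage $2t-1$ and $-F$ at stage $2t$. At both stages, that cell is therefore enabled exactly when $b_t$ is not. The two stages offer $b_t$ both values of $q$, and so leave it equal to $\nu_t$. At stage 0, the cell $e_1$ is enabled.

It follows that all drives are in $\{-1,0,1\}$, and that exactly one cell is enabled unless every level is idle. In the latter case no cell is enabled, $R=0$, and the $e_j$ are equal. Each passage of level 0 from stage 0 to idle executes the program once.

*Effect of a flip.* Registers do not occur in (W1), (W2) or $R$. A control flip advances the lowest busy level $k$ by one stage. Condition (W2) for level $k+1$, if there is one, is vacuous, since that level is at stage 1, 2 or 3.

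If $k\ge1$ and the new stage is at most 3, then $\rho_{k-1}$ changes, and level $k-1$ goes from idle to stage 0 with its cells unchanged. The state remains well formed. In Equation 6, the term for level $k$ falls by $3^{k-1}$ and the term for level $k-1$ rises by $3^{k-1}$.

If $k\ge1$ and the new stage is 4, then level $k-1$ remains idle and $R$ is unchanged. If $k=0$, the state remains well formed, and $R$ changes only when $\lambda_0$ flips, in which case it falls by one. □

### 4.2 Checkable States

*Proof of Theorem 1.* The problem is in PLS: take as feasible solutions the strategies that cost at most $C[\Theta_0]$, and start from $\Theta_0$.

For hardness, take an instance of any PLS problem, with $y_0$, $f$ and $I$ as in Section 2. We may assume that solutions have a fixed length and that costs lie in $\{1,\dots,3^m\}$, with $m$ polynomially bounded.

**Records:** Let $\tau$ be a number of $2m$ bits. Call $(y,\tau)$ *good* if $y$ is feasible and either $f(y)\le\tau$ or $I(y)=y$. Then:

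- $(y_0,3^m)$ is good;
- if $(y,\tau)$ is good and $\tau\ge1$, then $(I(y),\tau-1)$ is good;
- if $(y,0)$ is good, then $y$ solves the PLS instance.

Fix a circuit of fan-in two that tests goodness. A *record* consists of $y$, $\tau$, and a value for each gate of this circuit. It is *valid* if all these values are correct and the output is 1. Validity is thus a conjunction of conditions on at most three bits each.

**The program:** Build a NAND circuit that maps the valid record of $(y,\tau)$, for $\tau\ge1$, to the bitwise complement of the valid record of $(I(y),\tau-1)$. Let its gates, in topological order, be the registers $b_1,\dots,b_G$. Let its input be the remaining registers $b_{G+1},\dots,b_L$, which hold a record $A$. Write $A'$ for the record formed by complementing the current values of the output gates.

The instruction for each bit of $A$ takes the NAND of the corresponding output gate with itself. Thus the first $G$ instructions compute $A'$ from $A$, and the others copy $A'$ to $A$.

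**The invariant:** Let $\chi=(e_{2G+1}-e_{2L+1})^2$. In a well-formed state, $\chi=1$ exactly at the copying stages $2G+1,\dots,2L$ of level 0. Put $\bar t=G$ for $t\le G$, and $\bar t=L$ for $t>G$. Let $\mathcal L$ consist of the well-formed states that satisfy:

**(D1)** If $\chi=0$, then $A$ is valid and $\tau(A)=R$.

**(D2)** If $\chi=1$, then $A'$ is valid and $\tau(A')=R-1$.

**(D3)** For each $t$, if $e_{2t+1}\ne e_{2\bar t+1}$, then $b_t=\nu_t$.

**(D4)** For each $t$, if $e_{2t}\ne e_{2t+1}$ and $\nu_t=e_{2t}$, then $b_t=\nu_t$.

Condition (D3) for $t$ is active at stages $2t+1,\dots,2\bar t$. Condition (D4) for $t$ is active only at stage $2t$.

We check that $\mathcal L$ is sequential. By Lemma 5, it suffices to show that flipping the enabled cell preserves (D1)–(D4).

*A cell above level 0, or $e_1$.* This changes no register, none of $e_2,\dots,e_{2L+1}$, and not $R$.

*A register $b_t$.* The stage is $2t-1$ or $2t$, and afterwards $b_t=\nu_t$, so (D4) holds. If $t\le G$, then $\chi=0$ and $A$ is unchanged. The active cases of (D3) concern earlier gates, which do not read $b_t$. If $t>G$, then $\chi=1$ and $A'$ is unchanged. The active cases of (D3) concern earlier bits of $A$, whose instructions read only gates.

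*The cell $e_{2t}$.* The only newly active condition is (D4) for $t$. It holds because $b_t$ was not enabled at stage $2t-1$.

*The cell $e_{2t+1}$.* If $\nu_t=\rho_0$, then $b_t=\nu_t$ by (D4). Otherwise $b_t=\nu_t$ because $b_t$ was not enabled at stage $2t$. This gives (D3). The value of $\chi$ or $R$ changes in only two cases:

- If $t=G$, then $\chi$ becomes 1. All gates are now correct, $A$ is valid, and $\tau(A)=R\ge1$ since level 0 is busy. So (D2) holds.
- If $t=L$, then $\chi$ becomes 0 and $R$ falls by one. Now $A=A'$, so (D1) holds.

**The polynomial:** Apart from the two equations involving $\tau$, legality with respect to $\mathcal L$ is a conjunction of polynomially many conditions on at most six tokens each.

- Each case of (W1), (W2), (D3) and (D4) uses at most five.
- Each validity condition in (D1) and (D2) uses at most five.
- The condition that $w_i,u_i,o_i$ are not all equal uses three.
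- The condition that $w_i\ne o_i$ only if cell $i$ is enabled splits into one on the drive and one on the sense. Each uses $w_i$, $o_i$ and at most four other cells.

Let $P$ be the sum of the indicators that these conditions fail, plus

$$(1-\chi)\big(\tau(A)-R\big)^2+\chi\big(\tau(A')-R+1\big)^2.$$

Here $\tau(A)$ and $\tau(A')$ are affine, $R$ and $\chi$ are quadratic, and $\chi$ is always 0 or 1. So $P$ is a nonnegative integer polynomial of degree at most 6 whose zeros are the legal sets. It can be computed in polynomial time.

To obtain one legal set, take the starting state in which $A$ is the valid record of $(y_0,3^m)$ and the gates are 0, and put every cell at rest.

Now apply Lemma 4. In any answer $\Theta$ to the resulting instance, the set before $z$ gives a state of $\mathcal L$ with no enabled cell. By Lemma 5, this state has $R=0$ and $\chi=0$. By (D1), its record $A$ is valid with $\tau(A)=0$. The string $y$ in $A$ therefore solves the PLS instance. □

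### 4.3 Two-Level Trees

One extra retrieval lets local optimality itself enforce the comparison with $\Theta_0$.

*Proof of Theorem 2.* Membership in PLS is immediate. For hardness, take an instance of Theorem 1 with $n\ge2$, and number its retrievals so that $\Theta_0=\langle1,\dots,n\rangle$. Write $T(\Theta)=Z\,C[\Theta]$, which is an integer.

Place this flat graph below a rule arc, and give the new root one further retrieval $a_0$. Use the following queries:

- $Q+a_0$, with weight $n^2\mu(Q)$, for each original query $Q$;
- $\{a\}$, with weight $\omega_a=n\,T(\Theta_0)+n+1-a$, for $a=1,\dots,n$.

The width is at most 8. A strategy is an order $\Theta$ of the flat graph, together with the choice of trying $a_0$ first or last. Let $\Omega=\sum_a\omega_a$ and $D(\Theta)=\sum_a\omega_a\,\mathrm{pos}_\Theta(a)$, where $\mathrm{pos}_\Theta(a)$ is the position of $a$ in $\Theta$. The total weighted costs are

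$$\begin{aligned}
a_0\text{ first:}&\qquad n^2Z+2\Omega+D(\Theta),\\
a_0\text{ last:}&\qquad n^2Z+n^2T(\Theta)+\Omega+D(\Theta).
\end{aligned}$$

The second minus the first equals

$$n^2\big(T(\Theta)-T(\Theta_0)\big)-\frac{n(n+1)}2.$$

This is negative if $T(\Theta)\le T(\Theta_0)$, and positive otherwise.

Suppose a local optimum tries $a_0$ first. The weights $\omega_a$ are strictly decreasing, so $\Theta=\Theta_0$, as otherwise an adjacent exchange would lower $D$. But then moving $a_0$ to the end is a climb.

Every local optimum therefore tries $a_0$ last. Moving $a_0$ to the front is not a climb, so $T(\Theta)\le T(\Theta_0)$. An adjacent exchange within $\Theta$ changes $D$ by less than $n$, so any exchange that lowered $T$ would be a climb in the tree. Hence $\Theta$ answers the instance of Theorem 1. □

### 4.4 Sequences of Climbs

*Proof of Theorem 3.* Use the network of Subsection 4.1, with $\mathcal L$ the set of all well-formed states. Apply Lemma 1 to the quadratic polynomial $\Phi$, on the tokens and a single marker $z$. This gives width at most 2. Start from an order in which the set $X$ before $z$ represents a starting state with every cell at rest.

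A climb either leaves $X$ alone or changes the membership of an unhappy token. By Lemma 2, $X$ stays legal and its network state changes only by flipping the enabled cell. By Lemmas 3 and 5, a local optimum is reached only after $R$ has fallen from $3^m$ to 0, and each climb lowers $R$ by at most one.

For part 1, take the empty program, with $L=0$. Then $N=4m+1$, so $n=3N+1=12m+4$. The coefficients of $\Phi$, and hence the weights, have $O(n)$ bits.

For part 2, take a deterministic polynomial-space machine and an input. Encode configurations so that halting ones are fixed by the transition map and one bit records acceptance. As in Subsection 4.2, let the program compute the next configuration and copy it over the current one. Load the initial configuration, and choose a polynomially bounded $m$ for which $3^m$ exceeds the running time. In every reachable local optimum, the token $o_i$ of the acceptance register precedes $z$ exactly when the machine accepts.

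For membership, guess the climbs one at a time and use NPSPACE = PSPACE. □

## 5 Conclusion

**Comparison with other relevant research:** PALO [GJ92, Gre96] was motivated in part by the NP-hardness of finding a globally optimal strategy [Gre91]. For flat graphs, that global problem is min-sum set cover, for which the greedy list is a 4-approximation [FLT04]. Local search that moves an entry to an arbitrary position reaches a $(4+\epsilon)$-approximation in polynomial time for fixed $\epsilon$ [MBMW05, HLW22]. Orlin, Punnen and Schulz [OPS04] study approximate local optima in general; passing from a logarithmic dependence on $1/\epsilon$ to exact local optima is a standard step in that setting. These results do not settle the complexity of exact local optima under adjacent exchanges, and we know of no earlier PLS-hardness result for the problems of Theorems 1 and 2.

Schäffer and Yannakakis [SY91] proved that Max-Cut is PLS-complete when any vertex may cross the cut at any time. In a list, only the two entries beside the marker can cross it, and Lemma 3 deals with this restriction. Monien and Tscheuschner [MT10] and Michel and Scott [MS24] give Max-Cut instances of degree four on which every improving sequence from some start to a local optimum is exponentially long. Our clock uses the three-call recursion of [MS24], and its waiting cells act like the C-elements of asynchronous circuits [MB59]. Recording gate values to make a computation locally checkable is the standard Cook–Levin device. Search problems that carry a verifiable step counter appear in [HY17].

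The closest result on adjacent exchanges that we know of is the recent proof that the optimal LLL lattice algorithm can take $\Theta(2^{n/2})$ swaps, by imitating a sorting procedure with context-dependent comparisons [OL27]. That result concerns the running time of one exchange procedure, and Theorem 3 likewise concerns only climbing. Theorems 1 and 2 apply to every algorithm. For this we need Lemma 4 and the invariant of Subsection 4.2, which control even those local optima that no sequence of climbs from $\Theta_0$ reaches.

**Contributions:** With a known, explicitly listed distribution, PALO's two guarantees can be met in time polynomial in the input size and $1/\epsilon$. We have shown that this cannot be improved to $\log(1/\epsilon)$ unless PLS is solvable in polynomial time, already for a unit-cost list with at most seven successes per query. For lists, the difficulty comes from requiring both guarantees together. For two-level trees with at most eight successes per query, local optimality alone is PLS-complete. The proofs use correlated retrievals and binary weights. We do not know whether Theorem 1 holds at widths 2 through 6.
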